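\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\set}[2]{\left\{#1\,\left\vert\; #2\right.\right\}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\title{A note on $K$-convex matrix functions and Muckenhoupt weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

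\begin{document}
\maketitle

\begin{abstract}
\noindent
A function $f$ of one variable acts on symmetric matrices through their eigenvalues. We ask when the map $X\mapsto f(X)$ is convex with respect to some pointed closed cone. For a convex, nonaffine $f$ on the real line and any matrix size $n\geq 2$, this happens if and only if $f''$ is a Muckenhoupt $A_1$ weight. The aperture of the smallest such cone is comparable to the square root of the $A_1$ constant, uniformly in $n$. With a boundary correction, the same holds on every open interval. We also prove singular value bounds of optimal order for this cone, and we determine it for $X\mapsto|X|^p$ up to absolute constants.
\end{abstract}

\noindent
{\bf MSC2020 Subject Classification:} 52A41, 47A63, 42B25, 90C25

\section{Introduction}\label{sec:Intro}

\paragraph{Motivation}
Gissler and Hoheisel \cite{GH} study the smallest closed cone $K_F$ with respect to which a vector-valued map $F$ is convex. For the maps $X\mapsto X^2$ and $X\mapsto X^{-1}$ they find that $K_F$ is the positive semidefinite cone $\bS^n_+$. Both maps have the form
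\begin{equation}\label{eq:F}
F:\bS^n_J\to\bS^n,\qquad F(X)=f(X),
\end{equation}
where $J$ is an open interval, $f:J\to\R$, and $\bS^n_J$ is the set of symmetric matrices with spectrum in $J$. In both cases $f$ happens to be operator convex. This is a rare property: on $J=\R$ it forces $f$ to be a polynomial of degree at most two.

For a general convex $f$ one still knows that $\tr f(X)$ is convex. In other words, $F$ is convex with respect to the half-space
\[
\cH^n:=\set{Y\in\bS^n}{\tr Y\geq 0}.
\]
But this cone sees nothing of $f(X)$ except its trace, and it does not induce a partial order. We are led to the following question: {\em For which $f$ is the map \eqref{eq:F} convex with respect to some pointed closed cone, and how large must that cone be?}

The answer comes from harmonic analysis. On $J=\R$, such a cone exists exactly when the Hardy--Littlewood maximal function of $f''$ is bounded by a multiple of $f''$. This is the $A_1$ condition of Muckenhoupt \cite{Muc}.

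\paragraph{Related work}
The dual cone of $K_F$ was described by Pennanen \cite{Pen}. For the role of $K$-convexity in composite optimization see \cite{BHN,GH}. The case $K_F=\bS^n_+$ is the theory of matrix convexity of Kraus \cite{Kra} and Bendat and Sherman \cite{BS}. There the admissible class of functions depends on $n$ in general \cite{HT}.

The opposite case $K_F=\cH^n$ appears, in different language, in work on characterizations of the trace. Closest to us are Sano and Yatsu \cite{SY}, who give conditions under which Jensen's inequality for $X\mapsto\varphi(f(X))$ forces a faithful positive functional $\varphi$ to be a multiple of the trace. See also \cite{BT} for monotonicity in place of convexity. We claim no novelty for the idea of testing on $2\times2$ matrices, or for the fact that functions such as high powers characterize the trace. To our knowledge, the connection with $A_1$ weights and the estimates of $K_F$ below are new.

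Two techniques are borrowed from perturbation theory. We split a second derivative according to the middle node of a divided difference, as in Coine et al.\ \cite{CLPST}, and we adapt a singular value argument of Nazarov and Peller \cite{NP}. Those papers estimate differences and Taylor remainders by the size of the perturbation, under a uniform bound on a derivative of $f$. Here a Jensen gap has to be estimated by its own trace, and $f''$ need not be bounded above or away from zero.

\paragraph{Road map and contributions}
Section \ref{sec:Prelim} reduces the problem to divided differences and introduces the aperture $\alpha_n(f)$ of $K_F$. Sections \ref{sec:Main} and \ref{sec:Size} contain the main results. They hold for all $n\geq2$ and all convex, nonaffine $f$, with no smoothness assumed. Below, $[f'']_J$ is the $A_1$ constant of Definition \ref{def:A1}.
\begin{itemize}
\item $K_F$ is pointed if and only if $[f'']_J<\infty$, and $\frac13[f'']_J^{1/2}\leq\alpha_n(f)\leq10[f'']_J^{1/2}$ (Theorem \ref{th:Main}).
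\item For $Y\in K_F$, the sum of the $k$ largest singular values is at most a constant times $[f'']_J^{1/2}\log(2k)\tr Y$. This order is optimal in both parameters at once (Theorem \ref{th:KyFan}, Proposition \ref{prop:Sharp}).
\item For $1<p<2$, the function $\tr(U|X|^p)$ is convex if $U\succ0$ has condition number at most $1+\frac{\sqrt{p-1}}{20(2-p)}$. It is not convex if the condition number exceeds $1+\frac{4\sqrt{p-1}}{2-p}$ (Theorem \ref{th:Power}).
\end{itemize}
We have not optimized the numerical constants. Section \ref{sec:gF} gives consequences for composite functions.

\medskip
\noindent
{\em Notation:} Throughout, $n\geq2$, $J=(a,b)$ with $-\infty\leq a<b\leq+\infty$, and $F$ is given by \eqref{eq:F}. The space $\bS^n$ carries the inner product $\ip{U}{Y}=\tr(UY)$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_1\geq\sigma_2\geq\dots$ for singular values. The negative part of $Y\in\bS^n$ is $Y_-\succeq0$. For $U\succ0$ we put $\cond U=\lambda_{\max}(U)/\lambda_{\min}(U)$. Finally, $\ell_k:=1+\frac12+\dots+\frac1k$.

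\section{Preliminaries}\label{sec:Prelim}

The map $F$ is {\em $K$-convex} for a convex cone $K$ if $K$ contains all {\em Jensen gaps}
\[
(1-t)F(X_0)+tF(X_1)-F((1-t)X_0+tX_1)\qquad(X_0,X_1\in\bS^n_J,\ t\in(0,1)).
\]
Thus $K_F$ is the closed convex cone generated by these gaps. It is invariant under orthogonal conjugation. Its dual cone is
\begin{equation}\label{eq:Dual}
-K_F^\circ=\set{U\in\bS^n}{\ip{U}{F}\text{ is convex}},
\end{equation}
see \cite[Lemma 6.1]{Pen} or \cite[Proposition 24]{GH}. For convex $f$ we define the {\em aperture}
\[
\alpha_n(f):=\inf\set{\alpha\geq0}{\|Y\|\leq\alpha\tr Y\ \ \forall Y\in K_F}\in[0,+\infty].
\]
If $f$ is affine, then $K_F=\{0\}$. Replacing $f$ by $-f$ replaces $K_F$ by $-K_F$. The next lemma therefore reduces our question to convex, nonaffine functions.

\begin{lemma}\label{lem:Dich}
\begin{itemize}
\item[a)] If $f$ is neither convex nor concave, then $K_F=\bS^n$.
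\item[b)] If $f$ is convex and not affine, then $\bS^n_+\subset K_F\subset\cH^n$. Moreover, either $K_F=\cH^n$, or $\alpha_n(f)<\infty$. In the second case $K_F$ is pointed and $I$ is an interior point of $-K_F^\circ$.
\end{itemize}
\end{lemma}
\begin{proof}
On matrices $\diag(x,c,\dots,c)$ with $c$ fixed, the Jensen gaps of $F$ are those of $f$ times $e_1e_1^T$. By invariance, $K_F\supset\bS^n_+$ if $f$ is not concave, and $K_F\supset-\bS^n_+$ if $f$ is not convex. This gives a) and the first inclusion in b). The second is the convexity of $\tr f(X)$, see e.g.\ \cite{Lew}.

Suppose that $K_F$ contains some $Y\neq0$ with $\tr Y=0$. We may take $Y$ diagonal. The matrices obtained by permuting its diagonal lie in $K_F$ and sum to zero, so they all lie in the subspace $K_F\cap(-K_F)$. Two of them differ by a nonzero multiple of $e_1e_1^T-e_2e_2^T$, whose conjugates span the traceless matrices. Hence $K_F=\cH^n$. If there is no such $Y$, then the trace is positive on $K_F\setminus\{0\}$, and $\alpha_n(f)<\infty$ by compactness. The last assertion follows directly.
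\end{proof}

\noindent
We denote divided differences by $f[x,y]$ and $f[x,y,z]$, with derivatives at repeated nodes, and set
\[
m(x,y):=f'[x,y]=f[x,x,y]+f[x,y,y].
\]
When $f'$ is locally absolutely continuous, this is the mean of $f''$ between $x$ and $y$. We use two facts due to Daleckii and Krein, see \cite[\S6.6]{HJ}. If $f$ is $C^1$, then so is $F$. If $f$ is smooth near $\lambda_1,\dots,\lambda_n$ and $H\in\bS^n$, then
\begin{equation}\label{eq:DK}
Y(\lambda,H):=\frac12\frac{d^2}{dt^2}\Big|_{t=0}F(\diag\lambda+tH)
=\Big(\sum_{k=1}^n f[\lambda_i,\lambda_k,\lambda_j]H_{ik}H_{kj}\Big)_{i,j}.
\end{equation}
As a limit of positive multiples of Jensen gaps, $Y(\lambda,H)$ belongs to $K_F$. For a further node $y$ and $h\in\R^n$ put
\begin{equation}\label{eq:TS}
T:=\big(h_ih_jf[\lambda_i,y,\lambda_j]\big)_{i,j},\qquad S:=\sum_{i=1}^n h_i^2\,m(\lambda_i,y).
\end{equation}

\begin{lemma}\label{lem:Red}
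Let $f\in C^1(J)$ be smooth outside a finite set $Z$. Let $\Phi:\bS^n\to\R$ be sublinear and invariant under orthogonal conjugation. Suppose that $\Phi(T)\leq cS$ for all distinct $\lambda_1,\dots,\lambda_n\in J\setminus Z$, all $y\in J\setminus Z$ and all $h\in\R^n$. Then $\Phi(Y)\leq2c\tr Y$ for all $Y\in K_F$.
\end{lemma}
\begin{proof}
The set $K:=\set{Y}{\Phi(Y)\leq2c\tr Y}$ is an invariant closed convex cone. Let $T_k,S_k$ be given by \eqref{eq:TS} with $y=\lambda_k$ and $h$ the $k$th column of $H$. By \eqref{eq:DK} and the symmetry of $H$,
\begin{equation}\label{eq:Trace}
Y(\lambda,H)=\sum_kT_k,\qquad
\tr Y(\lambda,H)=\frac12\sum_{i,k}m(\lambda_i,\lambda_k)H_{ik}^2=\frac12\sum_kS_k.
\end{equation}
Hence $Y(\lambda,H)\in K$.

Let $U\in-K^\circ$, and let $X\in\bS^n_J$ have simple eigenvalues outside $Z$. This property is the nonvanishing of a polynomial, so $X+tH$ shares it for all but finitely many $t$. The $C^1$ function $t\mapsto\ip{U}{F(X+tH)}$ thus has a nonnegative second derivative outside a finite set, and is convex. Such $X$ are dense, so $\ip{U}{F}$ is convex. By \eqref{eq:Dual} and bipolarity, $K_F\subset K$.
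\end{proof}

\section{When is \boldmath{$K_F$} pointed?}\label{sec:Main}

\subsection{A Muckenhoupt condition}

For distinct $x,y\in J$ set
\[
\rho_J(y,x):=\frac{b-x}{b-y}\quad\text{if }y<x,\qquad\qquad
\rho_J(y,x):=\frac{x-a}{y-a}\quad\text{if }x<y.
\]
A quotient is read as $1$ if the endpoint in it is infinite.

\begin{definition}[$A_1$ constant relative to $J$]\label{def:A1}
For a locally integrable $w\geq0$ on $J$, let $[w]_J\in[0,+\infty]$ be the infimum of all $A\geq0$ such that, for almost every $y\in J$,
\begin{equation}\label{eq:A1}
\frac{\rho_J(y,x)^2}{x-y}\int_y^xw(t)\,dt\leq A\,w(y)\qquad\forall x\in J\setminus\{y\}.
\end{equation}
For convex $f$ we regard $f''$ as a measure, and put $[f'']_J:=+\infty$ if it is not absolutely continuous.
\end{definition}

\noindent
The mean of $w$ over an interval containing $y$ is a convex combination of two one-sided means. Hence $[w]_\R$ is the usual $A_1$ constant $\operatorname{ess\,sup}(Mw/w)$, where $M$ is the uncentered maximal operator. On other intervals, the factor $\rho_J^2$ permits singularities at the boundary such as that of $f(x)=1/x$.

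Letting $x\to y$ shows that $[w]_J\geq1$ unless $w=0$. For continuous $w$, inequality \eqref{eq:A1} extends to every $y$.

To handle nonsmooth functions, let $\eta_\delta$ be a standard mollifier supported in $[-\delta,\delta]$. For small $\delta>0$ put $f_\delta:=f*\eta_\delta$ on $J_\delta:=(a+\delta,b-\delta)$, and let $F_\delta$ be the corresponding matrix map.

\begin{lemma}\label{lem:Moll}
Let $f$ be convex. Then:
\begin{itemize}
\item[a)] $K_F$ is the smallest closed convex cone containing all $K_{F_\delta}$;
\item[b)] $[f'']_J=\sup_\delta\,[f_\delta'']_{J_\delta}$.
\end{itemize}
\end{lemma}
\begin{proof}
a) We have $F_\delta(X)=\int F(X-sI)\eta_\delta(s)\,ds$, and $F_\delta\to F$ pointwise. So the Jensen gaps of $F_\delta$ are averages of those of $F$, and those of $F$ are limits of those of $F_\delta$.

\smallskip\noindent
b) For $|s|\leq\delta$ we have $\rho_{J_\delta}(y,x)\leq\rho_J(y-s,x-s)$. Averaging \eqref{eq:A1} over translations gives `$\geq$'.

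Conversely, suppose that $w_\delta:=f_\delta''$ satisfies $[w_\delta]_{J_\delta}\leq A<\infty$ for all $\delta$. We use the standard level set argument for $A_1$ weights. Fix a compact interval $Q\subset J$ of positive length. There are $A'$ and $\tau_0$, independent of small $\delta$, with two properties. The mean of $w_\delta$ over a subinterval of $Q$ is at most $A'$ times its value at either endpoint, and the mean over $Q$ is less than $\tau_0$.

For $\tau\geq\tau_0$, the set $Q_\tau:=Q\cap\{w_\delta>\tau\}$ is not all of $Q$. Each of its components therefore has an endpoint at which $w_\delta=\tau$. This gives $\int_{Q_\tau}w_\delta\leq A'\tau|Q_\tau|$. Integrating against $d\tau/\tau$ over $[\tau_0,\infty)$ yields
\[
\int_Qw_\delta\log^+(w_\delta/\tau_0)\leq A'\int_Qw_\delta\leq A'\tau_0|Q|.
\]
Thus the $w_\delta$ are uniformly integrable on $Q$. They converge almost everywhere to the density $w$ of the absolutely continuous part of $f''$, and hence they converge to $w$ in $L^1_{\rm loc}(J)$. They also converge to $f''$ as distributions, so $f''=w$. Passing to the limit in \eqref{eq:A1} gives $[w]_J\leq A$.
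\end{proof}

\subsection{A necessary condition}

A test on $2\times2$ matrices gives a nonlinear differential inequality for $f$. Integrating it up to the boundary of $J$ produces the linear condition \eqref{eq:A1}.

\begin{proposition}\label{prop:Nec}
If $f$ is convex, then $[f'']_J\leq8\,\alpha_n(f)^2$.
\end{proposition}
\begin{proof}
Assume that $\alpha:=\alpha_n(f)<\infty$. By Lemma \ref{lem:Moll} we may take $f$ smooth. In \eqref{eq:DK} choose $\lambda_1=y$, $\lambda_2=x$, $H_{11}=s$, $H_{12}=H_{21}=1$, and let all other entries of $H$ vanish. The resulting $Y\in K_F$ has $Y_{12}=sf[y,y,x]$ and $\tr Y=\frac12f''(y)s^2+m(x,y)$. Therefore
\[
\sqrt2\,sf[y,y,x]\leq\alpha\left(\tfrac12f''(y)s^2+m(x,y)\right)\qquad\forall s\in\R,
\]
which gives $f[y,y,x]^2\leq\alpha^2f''(y)\,m(x,y)$.

Fix $y$, and put $c:=\alpha^2f''(y)$, $L:=b-y$ and $\phi(t):=f(y+t)-f(y)-tf'(y)$. The last inequality reads $\phi(t)^2\leq c\,t^3\phi'(t)$ for $0<t<L$. If $\phi(t)>0$, then $c>0$, $\phi$ is positive on $[t,L)$, and
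\[
\frac1{\phi(t)}\geq\int_t^L\frac{\phi'}{\phi^2}\geq\frac1{2c}\left(\frac1{t^2}-\frac1{L^2}\right).
\]
In all cases, then, $\phi(t)\leq2ct^2/(1-t^2/L^2)$ on $(0,L)$. Now let $\theta:=t/L\in[0,1)$ and $r:=2t/(1+\theta)\in(t,L)$. Since $\phi$ is convex and nonnegative,
\[
m(y,y+t)=\frac{\phi'(t)}t\leq\frac{\phi(r)}{t(r-t)}\leq\frac{8c\,(1+\theta)}{(1-\theta)^2(1+3\theta)}\leq\frac{8c}{(1-\theta)^2}.
\]
As $1-\theta=\rho_J(y,y+t)$, this is \eqref{eq:A1} with $A=8\alpha^2$ for $x>y$. The case $x<y$ follows by reflection.
\end{proof}

\subsection{Sufficiency}

The converse rests on the fact that the two-point condition \eqref{eq:A1} controls three points.

\begin{lemma}\label{lem:Three}
Let $f$ be smooth and convex with $[f'']_J\leq A$, where $1\leq A<\infty$. Then
\[
0\leq f[x,y,z]\leq5\sqrt{A\,m(x,y)\,m(y,z)}\qquad\forall x,y,z\in J.
\]
\end{lemma}
\begin{proof}
The lower bound is convexity. Write $\rho=\rho_J$, and let $u<v<s$ be points of $J$. For $t\in[u,v]$ we have $\rho(t,s)\geq\rho(v,s)\frac{s-v}{s-t}$. So \eqref{eq:A1} implies
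\[
Af''(t)\geq\rho(v,s)^2\,\frac{(s-v)^2}{(s-t)^3}\int_v^sf''.
\]
We integrate over $t\in[u,v]$ and use
\[
\int_u^v\frac{(s-v)^2}{(s-t)^3}\,dt=\frac12\left(1-\frac{(s-v)^2}{(s-u)^2}\right)\geq\frac{v-u}{2(s-u)}.
\]
This gives $\frac1{s-u}\int_v^sf''\leq2A\rho(v,s)^{-2}m(u,v)$. Since also $\frac1{s-u}\int_u^vf''\leq m(u,v)$, we obtain
\[
m(u,s)\leq3A\,\rho(v,s)^{-2}\,m(u,v).
\]
For $v<s<x$ we have $\rho(v,s)\geq\frac{x-s}{x-v}$. Moreover, $\int_0^\infty\min\{P,Q\tau^{-2}\}\,d\tau=2\sqrt{PQ}$ for $P,Q\geq0$. Hence, for all $u<v<x$ in $J$ and all $P\geq0$,
\begin{equation}\label{eq:Min}
\frac1{x-v}\int_v^x\min\{P,m(u,s)\}\,ds\leq2\sqrt{3AP\,m(u,v)}.
\end{equation}

By continuity we may take $x,y,z$ distinct. After translating and subtracting an affine function, we may also assume that $y=0$ and $f(0)=f'(0)=0$. Put $B:=2\sqrt{3A\,m(x,0)m(0,z)}$. Up to reflection and interchange of $x$ and $z$, there are two cases.

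If $0<z<x$, then
\[
f[x,0,z]=\frac{f[z,x]-f[0,z]}x\leq\frac1{x-z}\int_z^x\frac{f'(s)}x\,ds.
\]
The integrand is at most $\min\{m(0,x),m(0,s)\}$. So \eqref{eq:Min} with $(u,v)=(0,z)$ gives the bound $B$.

If $z<0<x$, put $\theta:=x/(x-z)$ and write
\[
f[x,0,z]=\frac1x\int_0^x\frac{f'(s)}{x-z}\,ds+\frac1{|z|}\int_z^0\frac{|f'(s)|}{x-z}\,ds.
\]
The first integrand is at most $\min\{\theta m(0,x),m(z,s)\}$. By \eqref{eq:Min} with $(u,v)=(z,0)$, the first term is at most $\sqrt\theta B$. By reflection, the second is at most $\sqrt{1-\theta}B$. The sum is at most $\sqrt2B$, and $2\sqrt6<5$.
\end{proof}

\begin{theorem}\label{th:Main}
Let $f:J\to\R$ be convex and not affine, and let $n\geq2$. Then
\begin{equation}\label{eq:Main}
\tfrac13\,[f'']_J^{1/2}\leq\alpha_n(f)\leq10\,[f'']_J^{1/2}.
\end{equation}
In particular, the following are equivalent:
\begin{itemize}
\item[i)] $F$ is convex with respect to a pointed closed convex cone;
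\item[ii)] $X\mapsto\tr(Uf(X))$ is convex for some $U\in\bS^n$ that is not a multiple of $I$;
\item[iii)] $[f'']_J<\infty$.
\end{itemize}
If these conditions fail, then $K_F=\cH^n$.
\end{theorem}
\begin{proof}
The lower bound follows from Proposition \ref{prop:Nec}. For the upper bound let $A:=[f'']_J<\infty$. By Lemma \ref{lem:Moll} it suffices to treat smooth convex functions with constant at most $A$. For these, Lemma \ref{lem:Three} shows that the matrix in \eqref{eq:TS} satisfies
\begin{equation}\label{eq:Entry}
T_{ij}^2\leq q_iq_j,\qquad q_i:=5\sqrt A\,h_i^2\,m(\lambda_i,y).
\end{equation}
Thus $\|T\|\leq\sum_iq_i=5\sqrt A\,S$, and Lemma \ref{lem:Red} proves \eqref{eq:Main}. The remaining claims follow from Lemma \ref{lem:Dich} b) and \eqref{eq:Dual}, because $\cH^n$ is not pointed and its dual cone is $\R_+I$.
\end{proof}

\noindent
Unlike matrix convexity, pointedness of $K_F$ is therefore independent of $n$. Quantitatively, Proposition \ref{prop:Nec} and \eqref{eq:Main} give $\alpha_n(f)\leq29\,\alpha_2(f)$ for all $n$.

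\subsection{Examples}

\begin{example}[The real line]\rm
Let $f$ be convex and nonaffine with $[f'']_\R<\infty$. Fixing $y$ in \eqref{eq:A1} shows that $f(x)=O(x^2)$ as $|x|\to\infty$. Fixing a suitable $x$ shows that $f''(y)\geq c/|y|$ for some $c>0$ and almost all large $|y|$. Hence $f'$ is unbounded above and below.

Consequently, $K_F=\cH^n$ for every convex, nonaffine function on $\R$ that is Lipschitz or monotone, and for every convex polynomial of degree greater than two. This covers $\sqrt{1+x^2}$, $\log(1+e^x)$, $\max\{x,0\}^2$, $e^x$ and $x^2+x^4$. In contrast, $|x|^{p-2}$ is an $A_1$ weight for $1<p\leq2$. So $X\mapsto|X|^p$ has a pointed cone in this range.
\end{example}

\begin{example}[Powers on the half-line]\rm
Let $J=(0,\infty)$ and $w(x)=x^r$. If $-3\leq r\leq0$, then $w$ is nonincreasing and $w(t)\leq(y/t)^3w(y)$ for $t<y$. This gives $[w]_J=1$. If $r>0$ or $r<-3$, then \eqref{eq:A1} fails as $x\to\infty$ or $x\to0$, respectively.

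Now $x^p$ is operator convex for $p\in[-1,0)\cup(1,2]$, so $K_F=\bS^n_+$ there. For $p>2$ and $p<-1$, the cone is all of $\cH^n$. The two examples $X^2$ and $X^{-1}$ of \cite{GH} sit exactly at these jumps.
\end{example}

\begin{example}[The exponential on a bounded interval]\rm
For $f(x)=e^x$ on $J=(0,L)$ we have
\[
[f'']_J=\sup_{0<t<L}\left(1-\frac tL\right)^2\frac{e^t-1}t.
\]
For $L\geq2$ this is comparable to $e^L/L^3$: take $t=L-1$ for the lower bound, and split at $t=L/2$ for the upper bound. Thus $\alpha_n(f)$ is comparable to $e^{L/2}L^{-3/2}$, with constants independent of $L$ and $n$.
\end{example}

\section{How large is \boldmath{$K_F$}?}\label{sec:Size}

By duality, Theorem \ref{th:Main} determines, up to a constant factor, the largest Frobenius ball about $I$ that consists of matrices $U$ with $\ip{U}{F}$ convex. We now look for larger sets of such matrices.

\subsection{Singular value bounds}

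The proof of the next lemma is that of Nazarov and Peller \cite[Theorem 2.6]{NP}. We include it because we need an entrywise bound in place of their Lipschitz hypothesis.

\begin{lemma}\label{lem:NP}
Let $\lambda_1,\dots,\lambda_n\in\R$ be distinct, $g,h\in\R^n$ and $q\in\R^n_+$. Let $T\in\bS^n$ satisfy
\[
T_{ij}=h_ih_j\frac{g_i-g_j}{\lambda_i-\lambda_j}\quad(i\neq j),\qquad T_{ij}^2\leq q_iq_j\quad(\text{all }i,j).
\]
Then $\sigma_k(T)\leq\frac{32}k\sum_iq_i$ for all $k$.
\end{lemma}
\begin{proof}
We may assume that $\lambda_1<\dots<\lambda_n$, that all $q_i>0$, and that $\sum_iq_i=1$. Since $\|T\|\leq1$, we may also assume that $k\geq7$. Put $N:=\lfloor k/7\rfloor\geq k/13$.

Mark the index $i$ if the interval $(\sum_{j<i}q_j,\sum_{j\leq i}q_j]$ contains a multiple of $1/N$. At most $N$ indices are marked, and $n$ is one of them. The unmarked indices form at most $N$ maximal runs of consecutive integers, each of $q$-mass less than $1/N$. For a run $R$, let $c_R$ and $r_R$ be the center and radius of the interval spanned by its nodes. Order the runs by nondecreasing radius.

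If $j\in R$ and $i$ lies in a later run, then
\begin{equation}\label{eq:Split}
T_{ij}=h_ih_j\frac{g_i-g_j}{\lambda_i-c_R}+T_{ij}\frac{\lambda_j-c_R}{\lambda_i-c_R}.
\end{equation}
Define $E\in\bS^n$ as follows. For such pairs, $E_{ij}=E_{ji}$ is the last term in \eqref{eq:Split}. Within a run, $E_{ij}=T_{ij}$. Marked rows and columns are zero. For fixed $R$, the first terms in \eqref{eq:Split} form a matrix of rank at most two. Counting these matrices, their transposes, and the marked rows and columns, we get $\operatorname{rank}(T-E)\leq6N$.

If $i$ lies in the $l$th nearest later run on one side of $R$, then $|\lambda_i-c_R|\geq(2l-1)r_R$. Hence $|E_{ij}|\leq|T_{ij}|/(2l-1)$, and
\[
\|E\|^2\leq\frac1N+\frac4N\sum_{l\geq1}\frac1{(2l-1)^2}<\frac6N.
\]
It follows that $\sigma_k(T)\leq\sigma_{7N}(T)\leq\sigma_N(E)\leq\sqrt6/N\leq32/k$.
\end{proof}

\begin{theorem}\label{th:KyFan}
Let $f$ be convex and not affine, with $A:=[f'']_J<\infty$. Then
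\begin{equation}\label{eq:KyFan}
\sum_{j=1}^k\sigma_j(Y)\leq320\sqrt A\,\ell_k\tr Y\qquad\forall Y\in K_F,\ k=1,\dots,n.
\end{equation}
Consequently, $\ip{I+V}{F}$ is convex for every $V\in\bS^n$ with $\sum_k\sigma_k(V)/k\leq(320\sqrt A)^{-1}$. In particular, $\ip{U}{F}$ is convex if $U\succ0$ and $\cond U\leq1+(320\sqrt A\,\ell_n)^{-1}$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:Moll} it suffices to prove \eqref{eq:KyFan} for smooth $f$ with constant at most $A$. In view of \eqref{eq:Entry}, Lemma \ref{lem:NP} applies to the matrix in \eqref{eq:TS} with $g_i=f[\lambda_i,y]$. It gives $\sigma_j(T)\leq160\sqrt A\,S/j$. Lemma \ref{lem:Red}, applied to the norm $\sigma_1+\dots+\sigma_k$, yields \eqref{eq:KyFan}.

Von Neumann's trace inequality and summation by parts now show that
\[
|\ip{V}{Y}|\leq\sum_k\sigma_k(V)\sigma_k(Y)\leq320\sqrt A\,\tr Y\sum_k\frac{\sigma_k(V)}k\qquad\forall Y\in K_F.
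\]
The second claim follows from \eqref{eq:Dual}. For the third, take $V=U/\lambda_{\min}(U)-I$.
\end{proof}

\noindent
A function with two quadratic pieces attains the order of \eqref{eq:KyFan} for all $k$ simultaneously.

\begin{proposition}\label{prop:Sharp}
Let $A\geq10$ and $n\geq3$. Let $f(x)=Ax^2/2$ for $x\geq0$ and $f(x)=x^2/2$ for $x<0$. Then $[f'']_\R=A$, and there is $Y\in K_F$ with $\tr Y>0$ and
\[
\sum_{j=1}^k\sigma_j(Y)\geq\frac1{60}\sqrt A\,\ell_k\tr Y\qquad(k=1,\dots,n).
\]
\end{proposition}
\begin{proof}
The value of $[f'']_\R$ is immediate from \eqref{eq:A1}. Put $d:=\lfloor(n-1)/2\rfloor$. In \eqref{eq:DK} use a node $y\neq0$, the nodes $x_i=R^{2i}$ and $-z_i=-R^{2i-1}$ for $i=1,\dots,d$, and one further nonzero node if $n$ is even. Let the entries of $H$ that pair $y$ with $x_i$ equal $A^{-1/2}$. Let those that pair $y$ with $-z_i$ equal $1$, and let all others vanish.

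As $y\to0$, the matrices $Y(\lambda,H)$ converge to an element of $K_F$. Its trace is $2d$ by \eqref{eq:Trace}, and its entry for the pair $(x_i,-z_j)$ is
\[
A^{-1/2}f[x_i,0,-z_j]=\frac{Ax_i+z_j}{2\sqrt A\,(x_i+z_j)}.
\]
All second divided differences of $f$ lie in $[\frac12,\frac A2]$, so there is a cluster point $Y\in K_F$ as $R\to\infty$. It has trace $2d$ and contains the $d\times d$ submatrix
\[
\frac1{2\sqrt A}\left(\mathbf 1\mathbf 1^T+(A-1)\Lambda\right),
\]
where $\Lambda$ is the lower triangular matrix of ones. The singular values of $\Lambda$ are
\[
\sigma_j(\Lambda)=\Big(2\sin\frac{(2j-1)\pi}{4d+2}\Big)^{-1}\geq\frac d{\pi j}.
\]
Hence, for $k\leq d$,
\[
\sum_{j=1}^k\sigma_j(Y)\geq\frac d{2\sqrt A}\left(\frac{A-1}\pi\,\ell_k-1\right)\geq\frac{\sqrt A}{24}\,\ell_k\tr Y.
\]
For $d<k\leq n\leq4d$, use the case $k=d$ together with $\ell_k\leq\ell_d+\log4\leq\frac52\ell_d$.
\end{proof}

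\subsection{\boldmath{$F:X\mapsto|X|^p$}}

In this subsection $J=\R$ and $f(x)=|x|^p$ with $1<p<2$. Here the logarithmic loss in Theorem \ref{th:KyFan} does not occur. Up to absolute constants, membership in the dual cone is decided by the condition number alone. Put
\[
\theta_p:=\frac{\sqrt{p-1}}{2-p}.
\]

\begin{lemma}\label{lem:Power}
For nonzero nodes $\lambda_1,\dots,\lambda_n,y$, the quantities in \eqref{eq:TS} satisfy $\tr T_-\leq10\,S/\theta_p$.
\end{lemma}
\begin{proof}
Since $f$ is even and homogeneous, we may assume that $y=1$. We use the formula
\begin{equation}\label{eq:Int}
|x|^r=c_r\int_0^\infty\frac{x^2}{x^2+s^2}\,s^{r-1}ds,\qquad c_r:=\frac2\pi\sin\frac{\pi r}2\qquad(0<r<2).
\end{equation}
Divided differences at nonzero nodes may be taken under the integral. The second divided difference of $t\mapsto(t-\mathrm is)^{-1}$ at $x,1,z$ is $[(x-\mathrm is)(1-\mathrm is)(z-\mathrm is)]^{-1}$.

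\smallskip\noindent
{\em Case $p\geq3/2$.} From $\frac{x^2}{x^2+s^2}=1-s\operatorname{Im}\frac1{x-\mathrm is}$ we get
\[
f[x,1,z]=c_p\int_0^\infty\frac{s(s^2-x-z-xz)}{(x^2+s^2)(1+s^2)(z^2+s^2)}\,s^p\,ds.
\]
The numerator is a difference of two positive semidefinite kernels in $(x,z)$:
\[
s(s^2-x-z-xz)=\big[s^3+(s-x)(s-z)\big]-\big[s^2+(1+s)xz\big].
\]
Accordingly $T=P-N$ with $P,N\succeq0$, and so $\tr T_-\leq\tr N$.

Let $x=\lambda_i$ and $R:=\max\{1,|x|\}$. Then $s^2+(1+s)x^2\leq\frac32R(x^2+s^2)$ and $(x^2+s^2)(1+s^2)\geq s^2(R^2+s^2)$. Therefore
\[
N_{ii}\leq\frac32h_i^2Rc_p\int_0^\infty\frac{s^{p-2}\,ds}{R^2+s^2}
=\frac32h_i^2R^{p-2}\tan\frac{\pi(2-p)}2\leq3(2-p)h_i^2R^{p-2}.
\]
On the other hand, $m(x,1)\geq p(p-1)R^{p-2}\geq\frac34R^{p-2}$. Thus $\tr T_-\leq4(2-p)S\leq4S/\theta_p$.

\smallskip\noindent
{\em Case $p<3/2$.} Put $\eps:=p-1\in(0,\frac12)$. For $t>0$ let
\[
\nu(t):=\frac{t^\eps-1}{t-1}=\frac{\sin\pi\eps}\pi\int_0^\infty\frac{s^\eps\,ds}{(1+s)(t+s)},\qquad\nu(1):=\eps.
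\]
Since $t^\eps$ lies between $1$ and $t$,
\begin{equation}\label{eq:m}
m(t,1)=p\,\nu(t)\geq\nu(t),\qquad m(-t,1)\geq\frac{1+t^\eps}{1+t}\geq\nu(t).
\end{equation}
We compare $f$ with the odd function $o(x):=x|x|^\eps$. From \eqref{eq:Int} and $\frac{x^3}{x^2+s^2}=x-s^2\operatorname{Re}\frac1{x-\mathrm is}$ we get
\[
o[x,1,z]=-c_\eps\operatorname{Re}\int_0^\infty\frac{s^{1+\eps}\,ds}{(x-\mathrm is)(1-\mathrm is)(z-\mathrm is)}.
\]
So $O:=(h_ih_j\,o[\lambda_i,1,\lambda_j])_{i,j}$ is the real part of an integral of rank one matrices. Using
\begin{equation}\label{eq:Elem}
\frac1{\sqrt{1+s^2}}\leq\frac{\sqrt2}{1+s},\qquad\frac s{x^2+s^2}\leq\frac{\sqrt2}{|x|+s}
\end{equation}
and \eqref{eq:m}, we find
\[
\|O\|_*\leq c_\eps\sum_ih_i^2\int_0^\infty\frac{s^{1+\eps}\,ds}{\sqrt{1+s^2}\,(\lambda_i^2+s^2)}
\leq\frac2{\cos(\pi\eps/2)}\sum_ih_i^2\,\nu(|\lambda_i|)\leq3S.
\]

With $x_\pm:=\max\{\pm x,0\}$ we have $f=o+2x_-^p=2x_+^p-o$. We use the second expression when $\lambda_i$ and $\lambda_j$ are both negative, and the first otherwise. This gives
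\begin{equation}\label{eq:Blocks}
T=O-2O'+2vv^T+2(W+W^T).
\end{equation}
Here $O'$ is the principal block of $O$ on the negative nodes, and
\[
v_i=\frac{h_i}{1+u},\qquad W_{ij}=\frac{h_ih_j\,u^p}{(1+u)(u+z)}\qquad\text{for }\lambda_i=-u<0,\ \lambda_j=z>0.
\]
All other entries of $O'$, $v$ and $W$ are zero. We have $\|O'\|_*\leq\|O\|_*\leq3S$, and $\|vv^T\|_*\leq S$ by \eqref{eq:m}.

To estimate $W$, put $\omega(s):=s^p/(1+s)$ and
\[
\xi_u(s):=\frac{2u^p}{\pi(1+u)}\,\frac{s\,\omega(s)^{-1/2}}{u^2+s^2},\qquad
\zeta_z(s):=\frac{s\,\omega(s)^{1/2}}{z^2+s^2}.
\]
Since $\int_0^\infty\frac{s^2\,ds}{(u^2+s^2)(z^2+s^2)}=\frac\pi{2(u+z)}$, we have $W_{ij}=h_ih_j\int_0^\infty\xi_u\zeta_z$. The integral $\int_0^\infty s^r(1+s^2)^{-2}ds$ is convex in $r$ and equals $\pi/4$ at $r=0$ and $r=2$. So it is at most $\pi/4$ in between, and
\[
\int_0^\infty\xi_u^2=\frac{4u^{2p}}{\pi^2(1+u)^2}\int_0^\infty\frac{s^{1-\eps}+s^{2-\eps}}{(u^2+s^2)^2}\,ds
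\leq\frac{u^\eps}{\pi(1+u)}\leq\frac{m(-u,1)}\pi.
\]
By \eqref{eq:Elem} and $\sin\pi\eps\geq2\eps$,
\[
\int_0^\infty\zeta_z^2\leq\int_0^\infty\frac s{z^2+s^2}\,\frac{s^\eps}{1+s}\,ds
\leq\frac{\sqrt2\,\pi}{\sin\pi\eps}\,\nu(z)\leq\frac\pi\eps\,m(z,1).
\]
Split $S=S_-+S_+$ according to the signs of the nodes. Since $W$ is an integral of rank one matrices, the Cauchy--Schwarz inequality gives $\|W\|_*\leq\sqrt{S_-S_+/\eps}\leq S/(2\sqrt\eps)$.

Now \eqref{eq:Blocks} yields $\|T\|_*\leq(11+2/\sqrt\eps)S\leq10S/\sqrt\eps$. As $\tr T\geq0$ and $2-p>\frac12$, we conclude that $\tr T_-\leq\frac12\|T\|_*\leq10S/\theta_p$.
\end{proof}

\begin{theorem}\label{th:Power}
Let $1<p<2$, $n\geq2$ and $U\in\bS^n\setminus\{0\}$.
\begin{itemize}
\item[a)] If $U\succ0$ and $\cond U\leq1+\theta_p/20$, then $X\mapsto\tr(U|X|^p)$ is convex on $\bS^n$.
\item[b)] If $X\mapsto\tr(U|X|^p)$ is convex on $\bS^n$, then $U\succ0$ and
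\[
\cond U\leq\frac{1+\sqrt{p-1}}{1-\sqrt{p-1}}\leq1+4\theta_p.
\]
\end{itemize}
\end{theorem}
\begin{proof}
a) The function $Y\mapsto\tr Y_-=\frac12(\|Y\|_*-\tr Y)$ is sublinear and invariant. Lemmas \ref{lem:Red} and \ref{lem:Power} give
\begin{equation}\label{eq:Neg}
\tr Y_-\leq\frac{20}{\theta_p}\tr Y\qquad\forall Y\in K_F.
\end{equation}
Scale $U$ so that $I\preceq U\preceq(1+\theta_p/20)I$. Then $\ip{U}{Y}\geq\tr Y-\frac{\theta_p}{20}\tr Y_-\geq0$ on $K_F$, and \eqref{eq:Dual} applies.

\smallskip\noindent
b) Put $s:=(p-1)^{-1/2}>1$. In \eqref{eq:DK} take $\lambda_1=1$, $\lambda_2=-1$, $H_{11}=H_{22}=s$, $H_{12}=H_{21}=1$, and let all other entries of $H$ vanish. We have
\[
f[1,1,1]=f[-1,-1,-1]=\frac{p(p-1)}2,\qquad f[1,1,-1]=f[1,-1,-1]=\frac p2.
\]
So the only nonzero block of $Y(\lambda,H)$ is $p\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$, with eigenvalues $p(1\pm s)$. Pairing $U$ with a suitable conjugate of this matrix gives
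\[
(s+1)\lambda_{\min}(U)\geq(s-1)\lambda_{\max}(U).
\]
Since $U\neq0$, this forces $U\succ0$, and it proves the first bound. The second holds because $\frac{s+1}{s-1}=1+2(1+\sqrt{p-1})\,\theta_p$.
\end{proof}

\section{Composite functions}\label{sec:gF}

A function $g$ on $\bS^n$ is {\em $K$-increasing} if $g(B+Y)\geq g(B)$ for all $B\in\bS^n$ and $Y\in K$. If $g$ is also convex and $F$ is $K$-convex, then $g\circ F$ is convex \cite{BHN}. In \cite[\S5]{GH}, the existence of such a cone for a closed, proper, convex $g$ is reduced to the condition that $g$ be $K_F$-increasing. For the maps \eqref{eq:F}, the $A_1$ condition decides whether this rule gives anything beyond functions of the trace.

\begin{corollary}
Let $f:J\to\R$ be convex and not affine.
\begin{itemize}
\item[a)] If $[f'']_J=\infty$, then every $K_F$-increasing function is a nondecreasing function of the trace.
\item[b)] Let $[f'']_J<\infty$ and $\gamma\geq0$. The function
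\[
X\mapsto\gamma\tr f(X)+h(f(X))
\]
is convex for every convex $1$-Lipschitz $h:\bS^n\to\R$ if and only if $\gamma\geq\alpha_n(f)$. In every dimension $n\geq2$, this holds for $\gamma\geq10[f'']_J^{1/2}$ and fails for $\gamma<\frac13[f'']_J^{1/2}$.
\end{itemize}
\end{corollary}
\begin{proof}
a) By Theorem \ref{th:Main}, $K_F=\cH^n$.

\smallskip\noindent
b) If $\gamma\geq\alpha_n(f)$, then $g:=\gamma\tr+h$ satisfies $g(B+Y)-g(B)\geq\gamma\tr Y-\|Y\|\geq0$ for $Y\in K_F$. So $g\circ F$ is convex. Conversely, take $h=-\ip{V}{\cdot}$ with $\|V\|\leq1$. By \eqref{eq:Dual}, $\ip{V}{Y}\leq\gamma\tr Y$ on $K_F$ for all such $V$. This means that $\gamma\geq\alpha_n(f)$. The last statement is \eqref{eq:Main}.
\end{proof}

\begin{example}\rm
For $f(x)=|x|^p$ with $1<p<2$, inequality \eqref{eq:Neg} gives $\|Y\|_*\leq(1+40/\theta_p)\tr Y$ on $K_F$. The argument above then also works with the nuclear norm. In particular,
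\[
X\mapsto\big\||X|^p-B\big\|_*+\Big(1+\frac{40(2-p)}{\sqrt{p-1}}\Big)\tr|X|^p
\]
is convex on $\bS^n$ for every $n$ and every $B\in\bS^n$.
\end{example}

\end{document}
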